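# One Bad Alternative Makes the Search Index PSPACE-Hard under Turing Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fershtman and Pavan show that bandit problems with search for new arms are solved by an index policy. We show that, unless P = PSPACE, not even the sign of their search index can be computed in polynomial time. This is so in a very simple environment. Finitely many alternatives are independently suitable with probabilities $p_i$, and all suitable alternatives have the same value. Each search costs $c$ and reveals the name and suitability of a uniformly random unseen alternative. For every fixed rational discount factor in $(0,1]$, with data written in binary, deciding whether to search is PSPACE-complete under polynomial-time Turing reductions. The result holds when exactly one alternative is not worth its search cost. If there is none, the problem is trivial. The hard instances have exponentially small margins, so the bound concerns exact solutions and multiplicative guarantees, and does not exclude additive approximation.

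## Introduction

### Motivation

An index theorem describes optimal behavior, and it usually supplies a fast algorithm too. The theorems of Gittins and Jones (1974) and Weitzman (1979) do both. Fershtman and Pavan (2019) prove an index theorem for a decision maker (DM) who can also search for new arms. Search in their model is undirected, and it may draw on a limited supply of alternatives. We ask whether their theorem can be strengthened to a fast algorithm when these two features are combined.

**Example.** A firm has one vacancy and a list of candidates. Candidate $i$ is suitable with probability $p_i$. For a fee, an agency sends a random candidate whom the firm has not yet met. After each disappointment the firm crosses that name off the list and decides whether to pay again.

If the firm could choose whom to meet, it would sort the list. Since it cannot, each meeting may improve or worsen the remaining pool. The index theorem still applies, but the firm has to evaluate the index.

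### This paper

Deciding whether the firm should pay the first fee is PSPACE-complete under Turing reductions, even if all candidates but one are individually worth the fee (Theorem 1). There are two consequences.

- Unless P = PSPACE, no deterministic polynomial-time policy guarantees any positive fraction of the optimal net payoff.
- Without any complexity assumption, the decision to search can be an arbitrary Boolean function of who has been rejected. This holds across histories with the same number of rejections and the same chance of success at the next search.

### Difficulties

1. Each alternative is described by one number, and the DM only chooses when to stop. There is little room to encode a computation.
2. Alternatives arrive in any order. We must prevent the DM from reaching a late stage of the computation without passing through the earlier ones.
3. The immediate return to search depends only on the average of the remaining $p_i$. Information must be stored without changing this average, and later read through its effect on option values.
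4. Unintended histories contribute far more to the payoff than intended ones, and cancelling them requires counting them. We therefore first show that the problem is #P-hard, and then use the problem itself to calibrate the PSPACE-hard instance.

### Literature

*Bandits with a changing set of arms.* Earlier index theorems include Whittle (1981), Varaiya, Walrand and Buyukkoc (1985), and Weiss (1988). Indexes of explicitly listed finite-state processes are computable in polynomial time, but a pool has a state for every subset of alternatives. Fershtman and Pavan (2019, 2025) and Greminger (2022) obtain simple search rules under stationarity or monotonicity conditions. Our result shows that some such restriction is needed for tractability.

*Hard allocation problems.* Restless bandits are PSPACE-hard (Papadimitriou and Tsitsiklis, 1999), and Pandora's problem with optional inspection is NP-hard (Fu, Li and Liu, 2023). Index policies are not optimal in those models. In ours, an index policy is optimal.

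*Stopping in random order.* Our proof uses a discounted, weighted version of the urn of Shepp (1969) and Boyce (1973). The closest hardness result we know concerns the prophet secretary problem, which has neither recall nor search costs. Dütting et al. (2023) give an approximation scheme for it. Teng and Yang (2026) prove it #P-hard, even when all values but two are binary. Our Step 1 is in the spirit of their argument, since it recovers a subset count from exact numerical quantities. Steps 2 and 3 go from counting to PSPACE. We know of no earlier hardness result for the problem studied here.

### Plan

Section 1 gives the model and Section 2 the main theorem. Section 3 studies search dynamics, and Section 4 proves the theorem. Sections 5 and 6 contain applications and extensions. The lemmas are proved in the Appendix.

## 1. Model

**Environment.** Fix a rational discount factor $\delta\in(0,1]$. A *pool* consists of a finite set $A$, probabilities $(p_i)_{i\in A}$, and a search cost $c\ge0$. These numbers are rational and written in binary. Alternative $i$ is suitable with probability $p_i$, independently of the others. It is *unprofitable* if $\delta p_i<c$. The DM starts with no arms and has outside option zero.

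**Physical arms.** For $\delta<1$, a suitable arm pays $1-\delta$ at every pull, so it is worth one. An unsuitable arm pays zero. For $\delta=1$, the DM collects a prize of one on finding a suitable alternative, and the problem ends.

**Search technology.** A search takes one period and costs $c$. It draws an unseen alternative uniformly at random and reveals its name and suitability.

For $\delta<1$ this is an instance of the baseline model of Fershtman and Pavan, in which an arm's type is its name together with its suitability.

**States and payoffs.** The DM stops searching once she has a suitable arm. Until then, the relevant state is the set $S$ of unseen alternatives. Write $z^+=\max\{z,0\}$. The optimal payoff $V$, and the payoff $\Sigma$ from searching once and continuing optimally, satisfy $V(\varnothing)=0$ and

$$
V(S)=\Sigma(S)^+,\qquad
\Sigma(S)=-c+\frac{\delta}{|S|}\sum_{i\in S}\big[p_i+(1-p_i)V(S\setminus i)\big].\tag{1}
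$$

## 2. Optimal Policy

For $\delta<1$, the search index of Fershtman and Pavan is

$$
\mathcal G^S=\sup_{\pi,\tau}
\frac{\mathbb E\sum_{t<\tau}\delta^t(r_t^\pi-c_t^\pi)}{\mathbb E\sum_{t<\tau}\delta^t}.
$$

Here $\tau\ge1$ is a stopping time, and the rule $\pi$ chooses among searches and the arms they produce. Their theorem says that it is optimal to take an action with the highest index.

At the initial state, the supremum of the numerator is $\Sigma(A)$, and the denominator lies in $[1,1/(1-\delta)]$. Hence $\mathcal G^S$ has the sign of $\Sigma(A)$.

**Theorem 1.** *For every fixed rational $\delta\in(0,1]$, deciding whether a pool has $\Sigma(A)>0$ is PSPACE-complete under polynomial-time Turing reductions. Hardness holds for pools with exactly one unprofitable alternative, even if either answer is allowed when $\Sigma(A)=0$.*

The number one cannot be lowered. If no alternative is unprofitable, (1) shows that it is optimal to search until success or exhaustion.

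**Corollary 1.** *Unless P = PSPACE, neither of the following exists, even for pools with one unprofitable alternative.*

1. *For $\delta<1$, a polynomial-time algorithm that approximates $\mathcal G^S$ within some positive multiplicative factor.*
2. *A deterministic policy, computable in polynomial time from the pool and the state, whose expected payoff is always nonnegative and is positive whenever $V(A)>0$.*

*Proof.* An algorithm as in (1) reveals the sign of $\Sigma(A)$. A policy as in (2) cannot search at the initial state if $\Sigma(A)<0$. It must search there if $\Sigma(A)>0$, because opting out leaves the state unchanged. ∎

## 3. Dynamics

### Nearly identical alternatives

An *urn* consists of balls with rational labels $(a_i)_{i\in A}$ and a rational discount factor $\eta\in(0,\delta/2]$. The DM draws balls without replacement, collects their discounted labels, and stops when she likes. Write $a(S)=\sum_{i\in S}a_i$. Her value $u$ satisfies $u(\varnothing)=0$ and

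$$
u(S)=\frac{q(S)^+}{|S|},\qquad q(S)=a(S)+\eta\sum_{i\in S}u(S\setminus i).\tag{2}
$$

**Lemma 1.** *Given an urn, one can compute $\varepsilon>0$ in polynomial time such that*

$$
c=\delta-\eta,\qquad p_i=1-\frac{\eta-\varepsilon a_i}{\delta}
$$

*define a pool with all $p_i\in(0,1)$, in which $\Sigma(S)$ has the sign of $q(S)$ whenever $q(S)\ne0$. Alternative $i$ is unprofitable exactly when $a_i<0$.*

### One unprofitable alternative

Our urns have $N$ *ordinary* balls, indexed by $[N]=\{1,\dots,N\}$, with positive labels. They also have two large balls, with labels

$$
M/\eta\qquad\text{and}\qquad -M/\eta-g,\qquad\text{where } M=(N+1)!.
$$

The number $g$ is a parameter. For $D\subseteq[N]$, let $Q(D)=q(A\setminus D)$. Its sign says whether to continue after drawing exactly the balls in $D$.

Drawing an ordinary ball has two effects. It removes a positive label from the urn. It also makes the negative ball more likely to come next, after which only gains remain. To measure the second effect, define

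$$
B(t)=\frac{M}{N+1-t}-\frac{M}{N+1},\qquad
\beta_t=B(t)-B(t-1)=\frac{M}{(N+1-t)(N+2-t)}.
$$

The numbers $\beta_1,\dots,\beta_N$ form a strictly increasing, convex sequence of positive integers.

A *template* is a list of positive rational weights $w_1,\dots,w_N$, chosen before $\eta$. It defines a reference value $g^*$ and a *score* for each $D\subseteq[N]$:

$$
g^*=w([N])+\frac{M}{N+1},\qquad \sigma(D)=B(|D|)-w(D).
$$

**Convention.** Every template below has size polynomial in the input of the reduction. The notation $O(\eta^h)$ means at most $C\eta^h$ in absolute value, where $C$ is independent of $\eta$ and $\log C$ is bounded by a fixed polynomial in that input's length. "For small $\eta$" means for $\eta\le1/C$, with $C$ of the same kind. We can therefore always take $1/\eta$ to be a power of two with polynomially many bits.

With $s=N-|D|$, put

$$
\psi_s=\sum_{h=0}^s\eta^h,\qquad
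\phi_s=1+\frac{\eta\psi_s}{s+1},\qquad
\rho(D)=\phi_s\,a([N]\setminus D)-g+\frac{M\psi_s}{s+1}.
$$

Consider a sequence $e$ of distinct ordinary balls outside $D$, added to $D$ one at a time.

- It is an *excursion* from $D$ if the score is positive after every addition. The empty sequence counts as an excursion.
- It is a *return* from $D$ if it is nonempty, the score is zero after the last addition, and the score is positive after all earlier additions.

Both notions depend only on the template. A sequence of length $h$ has the discount weight

$$
\omega(e)=\eta^h\frac{(s+1-h)!}{(s+1)!}.
$$

These weights sum to at most $\eta^h$ over all sequences of length $h$.

**Lemma 2.** *Suppose $a_i=w_i+O(\eta)$ for all $i\in[N]$ and $g=g^*+O(\eta)$. For small $\eta$, $Q(D)$ has the sign of $\sigma(D)$ whenever $\sigma(D)\neq0$. Moreover,*

$$
Q(D)=J(D)+\sum_{\text{returns }e}\omega(e)\,Q(D\cup e)^+,
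\qquad
J(D):=\sum_{\text{excursions }e}\omega(e)\,\rho(D\cup e).\tag{3}
$$

The template thus fixes every decision except those at sets of score zero. We will place the computation at those sets.

## 4. Proof of Main Theorem

### Road map

A *sign oracle* takes an urn with exactly one negative label and returns the sign of $q(A)$ whenever $q(A)\ne0$. By Lemma 1, any procedure for the problem in Theorem 1 gives a sign oracle.

Step 1 uses this oracle to count. Step 2 identifies a PSPACE-hard stopping problem on a binary tree. Step 3 uses counting to reproduce that tree inside an urn.

### Step 1: Counting

**Lemma 3.** *Every #P function can be computed in polynomial time with a sign oracle.*

### Step 2: Stopping trees

A *stopping tree* of depth $n\ge1$ is a list of affine functions with integer coefficients,

$$
L_k(x)=\lambda_k+\sum_{j=1}^k\lambda_{kj}x_j,\qquad x\in\{0,1\}^k,\quad k=0,\dots,n.
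$$

Its continuation values are $F_n=L_n$ and

$$
F_k(x)=L_k(x)+F_{k+1}(x0)^++F_{k+1}(x1)^+.\tag{4}
$$

**Lemma 4.** *The following can be constructed in polynomial time.*

1. *From a quantified Boolean formula, a stopping tree with $F_0\ge1$ if the formula is true and $F_0=-1$ otherwise.*
2. *From a Boolean circuit $f$ on $k$ inputs, a stopping tree with $F_j>0$ for all $j<k$, with $F_k(x)\ge1$ if $f(x)=1$, and with $F_k(x)=-1$ otherwise.*

### Step 3: Reproducing a tree

**Lemma 5.** *Given a stopping tree of depth $n$, one can construct an urn with exactly one negative label, in polynomial time with a #P oracle, with the following properties. There are numbers $\theta_k>0$ and sets $D_x$, for $x\in\{0,1\}^k$ and $0\le k\le n$, such that*

$$
Q(D_x)=\theta_kF_k(x).
$$

*The empty string has $D_x=\varnothing$. Both $|D_x|$ and $a(D_x)$ depend only on $k$. For $k<n$, each of $D_{x0}$ and $D_{x1}$ can be reached from $D_x$ through intermediate sets with $Q>0$.*

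### Completing the proof

Deciding quantified Boolean formulas is PSPACE-complete (Stockmeyer and Meyer, 1973). Given a formula, build the tree of Lemma 4(1). Then build the urn of Lemma 5, answering its counting queries by Lemma 3. This urn has $q(A)=\theta_0F_0\ne0$, so one more call to the sign oracle decides the formula.

For membership in PSPACE, evaluate (1) depth first. The recursion has depth $|A|$. If $Z$ is a common denominator of the data, then $V(S)\in[0,1]$ has denominator dividing $|S|!\,Z^{2|S|}$. Polynomial space therefore suffices. ∎

## 5. Applications

### Hiring and the composition of the consideration set

Fershtman and Pavan observe that, given the state of the search technology, existing arms affect the decision to search only through their highest index. With a finite pool, however, the names of those arms also determine the state of the technology. This second channel can produce any pattern of decisions.

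**Corollary 2.** *For every Boolean circuit $f$ on $k$ inputs, there is a pool of size polynomial in the circuit, with one unprofitable alternative, and there are histories $h_x$, $x\in\{0,1\}^k$, such that:*

1. *Each $h_x$ has positive probability under the optimal policy and contains only unsuitable alternatives.*
2. *All $h_x$ have the same length and the same probability of success at the next search.*
3. *Search is strictly optimal after $h_x$ if $f(x)=1$, and strictly suboptimal otherwise.*

*Proof.* Apply Lemmas 4(2), 5 and 1. Let $h_x$ consist of failures that lead through the sets indexed by the prefixes of $x$, using the paths in Lemma 5. Search is strictly optimal along the way, and every failure has positive probability. Since $p_i$ is affine in $a_i$, the average remaining success probability at $D_x$ does not depend on $x$. Finally, $\Sigma(A\setminus D_x)$ has the sign of $F_k(x)$. ∎

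### Pandora's boxes in random order

For $\delta=1$, the model is Weitzman's problem with prizes in $\{0,1\}$ and a common opening cost, except that chance picks the next box. Theorem 1 shows that this single change turns a problem solved by sorting into one that is PSPACE-complete under Turing reductions.

## 6. Extensions

### Extension 1: Search that costs only time

For $\delta<1$, hardness persists with no monetary search cost. Given a pool, make search free and give the DM an initial safe arm worth $v=c/(c+1-\delta)$. If $\widetilde V$ is the new value function, substitution shows that $(\widetilde V-v)/(1-v)$ satisfies (1). Comparing the search index with the index of one safe arm is therefore equally hard.

### Extension 2: Tractable variants

Each of the following changes gives a polynomial-time problem.

- **Directed search.** By Weitzman's rule, the DM inspects the alternatives with $\delta p_i>c$ in decreasing order of $p_i$.
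- **A known order.** Backward induction has $|A|+1$ states.
- **Hidden names.** The state is the number $t$ of failures. The probability of $t$ initial failures is the coefficient of $X^t$ in $\prod_i(1+(1-p_i)X)$, divided by $\binom{|A|}{t}$. Backward induction applies again.
- **A fixed number of distinct probabilities.** The state is the number of unseen alternatives of each kind.

## Conclusions

The index theorem for search reduces the DM's choice to a comparison of numbers. Making that comparison can be as hard as any problem in PSPACE, even with trivial physical arms and one unprofitable alternative.

The result has two limits. The reduction is adaptive, and we do not prove many-one hardness. Also, the success probabilities are exponentially close to one and the net payoffs are exponentially small. The theorem is therefore consistent with additive approximation methods for optimal stopping, such as that of Chen and Goldberg (2018). It leaves open the case of probabilities bounded away from one.

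## Appendix

### Proof of Lemma 1

Let $K=|A|$ and $\alpha=\max_i|a_i|$, and let $Z$ be a common denominator of $\eta$ and the labels. Choose $\varepsilon$ so that

$$
\varepsilon\alpha<\eta,\qquad \varepsilon K^2\alpha^2<\frac1{K!\,Z^K}.
$$

Then $0<\eta-\varepsilon a_i<\delta$, so $p_i\in(0,1)$. Also $\delta p_i-c=\varepsilon a_i$, which gives the last claim of the lemma. Equation (1) becomes

$$
\frac{\Sigma(S)}{\varepsilon}=\frac1{|S|}\Big[a(S)+\sum_{i\in S}(\eta-\varepsilon a_i)\frac{V(S\setminus i)}{\varepsilon}\Big].
$$

Let $\Delta_s$ be the maximum of $|\Sigma(S)/\varepsilon-q(S)/s|$ over sets of size $s$, with $\Delta_0=0$. The positive part is 1-Lipschitz and $0\le u\le K\alpha$. Hence $\Delta_s\le\Delta_{s-1}+\varepsilon K\alpha^2$, and so $\Delta_s\le\varepsilon K^2\alpha^2$.

By (2), $q(S)/|S|$ is an integer multiple of $1/(K!\,Z^K)$. The error is too small to change a nonzero sign. ∎

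### Proof of Lemma 2

For small $\eta$, all ordinary labels are positive. Suppose $D$ has been drawn, and consider the next ball.

If it is the large positive ball, the remaining labels sum to $-M/\eta+O(1)$. All later values of $u$ are at most $a([N])=O(1)$. By (2), the DM then stops.

If it is the negative ball, the remaining $s+1$ labels are positive and she draws them all. This is worth

$$
\frac{\psi_s}{s+1}\big(a([N]\setminus D)+M/\eta\big).
$$

Substituting both cases into (2) gives

$$
Q(D)=\rho(D)+\frac{\eta}{s+1}\sum_{i\in[N]\setminus D}Q(D\cup i)^+.\tag{5}
$$

We have $\rho(D)=\sigma(D)+O(\eta)$ uniformly in $D$. By (5), $\max|Q|\le\max|\rho|/(1-\eta)=O(1)$, and therefore $Q(D)=\sigma(D)+O(\eta)$.

A nonzero score is at least the reciprocal of a common denominator of the template in absolute value. This proves the claim about signs. To obtain (3), expand (5) repeatedly at sets of positive score, drop the terms at sets of negative score, and stop at sets of score zero. ∎

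### Proof of Lemma 3

We use the standard #P-hard problem of counting knapsack solutions (see Dyer et al., 1993). Given positive integers $y_1,\dots,y_n,Y$, it asks for the number of sets $I$ with $y(I)\le Y$. It suffices to find the number $K_m$ of such sets of size $m$, for each $1\le m<n$.

Put $N=n+1$ and $Z=4(Y+1+\sum_iy_i)$. For $\alpha\in\{1/3,2/3\}$, take the template

$$
w_i=y_i/Z\quad(i\le n),\qquad w_N=B(m+1)-(Y+\alpha)/Z.
$$

Every nonempty $I\subseteq[n]$ has positive score. Also,

$$
\sigma(I\cup\{N\})=B(|I|+1)-B(m+1)+\frac{Y+\alpha-y(I)}{Z}.
$$

This is negative for $|I|<m$ and positive for $|I|>m$. For $|I|=m$, it is positive if $y(I)\le Y$ and negative otherwise.

So there are no returns from $\varnothing$, and the excursions are the same for both values of $\alpha$. If $E_h$ is the number of excursions of length $h$, then

$$
E_{m+1}=\frac{n!}{(n-m-1)!}+m!\,K_m.\tag{6}
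$$

Set $a=w$, and use the same small $\eta$ for both templates, with $1/\eta$ an integer larger than $M$. The quantity $J(\varnothing)$ is affine in $g$ and $w_N$, with respective coefficients $-\Omega$ and $\Omega'$, where

$$
\Omega=\sum_{\text{excursions }e}\omega(e)\ge1,\qquad
\Omega'=\sum_{\substack{\text{excursions }e\\ N\notin e}}\omega(e)\,\phi_{N-|e|}>0.
$$

We can compute $\Omega'$ directly, because every sequence avoiding ball $N$ is an excursion.

At $g=g^*$ we have $J(\varnothing)=O(\eta)$. Thus $J(\varnothing)$ vanishes at a point $g_\alpha=g^*+O(\eta)$, which is a rational of polynomial bit length. By Lemma 2, $Q(\varnothing)$ vanishes there too.

By (2), $Q(\varnothing)$ is strictly decreasing in $g$. Binary search on $[g^*-1,g^*+1]$ with the sign oracle, followed by continued-fraction reconstruction, therefore finds $g_\alpha$ exactly. An arbitrary answer at $g_\alpha$ itself does no harm, since the closed search interval still contains it.

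Now

$$
g_{1/3}-g_{2/3}=\frac{\Omega'}{3Z\,\Omega},
$$

which determines $\Omega$. Finally, $M\Omega=\sum_hE_h\,(N+1-h)!\,\eta^h$, and each coefficient is an integer between $0$ and $M$. The coefficients are thus the digits of $M\Omega$ in base $1/\eta$. Equation (6) gives $K_m$. ∎

### Proof of Lemma 4

**Programs.** A program is a sequence of instructions, evaluated backwards. Each suffix has a value $P\ge0$, which is a function of the bits drawn earlier. The empty suffix has value zero. There are two instructions:

- *Draw $y$* changes $P$ to $P|_{y=0}+P|_{y=1}$.
- *Offer $L$* changes $P$ to $(L+P)^+$, where $L$ is an integer affine function of earlier bits.

We maintain an integer upper bound $U$ on $P$. It doubles at a Draw. At an Offer, it increases by the sum of the absolute values of the coefficients of $L$, including the constant.

**Tests.** For an integer affine $\ell$, let *Test $\ell\ge0$* mean Offer $U\ell$, where $U$ is the bound for the following suffix. This changes $P$ to $\mathbf 1[\ell\ge0](U\ell+P)$.

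Let *Check $\ell=0$* mean Test $\ell\ge0$ followed by Test $-\ell\ge0$. If $U$ is the multiplier in the first test, this changes $P$ to

$$
U\ell^++\mathbf 1[\ell=0]\,P.
$$

**Gates.** Let $\alpha,\alpha'$ be literals, meaning earlier bits, their complements, or constants. Draw four new bits $y,y',z,z'$. Then Check, in this order,

$$
y+y'-2z-z'=0,\qquad y-\alpha=0,\qquad y'-\alpha'=0.
$$

Call the three multipliers $U_1,U_2,U_3$. Exactly one assignment passes all checks, and it has $z=\alpha\alpha'$. Summing over the sixteen assignments gives the value of $P$ at that assignment, plus

$$
5U_1+2U_2(1-\alpha)+U_3(1-\alpha').
$$

This extra term is affine in earlier bits. We cancel it by placing an Offer of its negative before the four draws. The resulting block simply makes the bit $z=\alpha\wedge\alpha'$ available to the rest of the program.

We can therefore compute any circuit $C$ of earlier bits and then Test that its output minus one is nonnegative. Call this *Require $C$*. It changes $P$ to $\mathbf 1[C]\,P$.

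**Quantifiers.** Write the formula as $\exists v_1\forall v_2\cdots\forall v_r\,\varphi$, with $r$ even. Set $\Phi_r=\varphi$ and

$$
\Phi_{i-1}(v)=\operatorname{NAND}\big(\Phi_i(v0),\Phi_i(v1)\big).
$$

Then $\Phi_0$ is the truth value of the formula. The program will verify a claimed value $t_i$ of $\Phi_i$. This handles negation much as the double-rail method does for monotone circuits (Goldschlager, 1977).

Start with $t_0=1$. Round $i=1,\dots,r$ is:

> Draw $b_i^0,b_i^1$. Require $\operatorname{NAND}(b_i^0,b_i^1)=t_{i-1}$. Offer $-1$. Draw $v_i$.

Here $t_i$ abbreviates $b_i^{v_i}$. After the last round, Require $\varphi(v)=t_r$ and Offer $1$.

We claim that the suffix after round $i$ has value $\mathbf 1[\Phi_i=t_i]$. This is clear for $i=r$. Assume it for $i$. The draw of $v_i$ counts how many of the guesses $b_i^0,b_i^1$ are correct. Offer $-1$ turns this count into the indicator that both are correct. Summing over guesses that meet the requirement gives $\mathbf 1[\Phi_{i-1}=t_{i-1}]$. So the whole program has value $\Phi_0$.

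The program has polynomial length, and each instruction multiplies $U+1$ by at most a constant. All coefficients therefore have polynomial bit length.

**Conversion to a tree.** Insert Offer $0$ between consecutive Draws. Before every Offer that does not directly follow a Draw, insert a Draw of an unused bit and double all earlier Offers. The first operation preserves the program's value, and the second doubles it. Draws and Offers now alternate.

Double all Offers once more, call them $L_1,\dots,L_n$, and set $L_0=-1$. This proves (1).

For (2), apply the same conversion to the program "Require $f$; Offer $1$", treating $x_1,\dots,x_k$ as earlier bits. Number its Offers from $k+1$. Set $L_k=-1$, and set $L_j=1$ for $j<k$. ∎

### Proof of Lemma 5

**The template.** Put $m=2n+1$ and $N=3mn+n(n+1)$. Bit $x_j$ will be chosen during draws $2m(j-1)+1,\dots,2mj$. For $r\in\{-n,\dots,n\}$, define two mirror-image positions in this range:

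$$
t_{jr}=2m(j-1)+(n+1+r),\qquad t'_{jr}=2mj+1-(n+1+r).
$$

Also define

$$
\ell_j=\beta_{2m(j-1)+1},\qquad b_k=\beta_{2mk+1}+\beta_{2mk+2},\qquad
z_0=2n,\qquad z_r=-1\ \ (r\ne0).
$$

The ordinary balls are as follows.

| Ball | Range | Weight |
|---|---|---|
| Twin $(j,r,y)$ | $1\le j\le n$, $-n\le r\le n$, $y\in\{0,1\}$ | $\ell_j-\epsilon_{jr}-y\,\kappa_jz_r$ |
| Filler $(j,r)$ | $1\le j\le n$, $-n\le r\le n$ | $\beta_{t_{jr}}+\beta_{t'_{jr}}-\ell_j+\epsilon_{jr}$ |
| Probe $(j,k,r)$ | $1\le j\le k\le n$, $r\in\{k,1-k\}$ | $b_k-\ell_j+\epsilon_{jr}-\zeta_{jkr}$ |

The numbers $\epsilon,\zeta,\kappa$ are distinct, and together they form an initial segment of $(10N)^{-1},(10N)^{-2},\dots$. Every $\epsilon$ exceeds every $\zeta$, and every $\zeta$ exceeds every $\kappa$. The $\epsilon_{jr}$ increase in the lexicographic order of $(j,r)$.

Each weight is within less than $1/2$ of its integer term, which is positive. Each score is an integer plus a combination of these powers, with integer coefficients of absolute value at most $N$. A score therefore has the sign of its leading nonzero term.

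*Coarse* weights and scores are those obtained by setting every $\kappa_j$ to zero. A nonzero coarse score has the same sign as the score.

The twins and fillers with first index $j$ form *block $j$*. By convexity of $\beta$, their integer terms lie between $\ell_j$ and $\beta_{2mj}$. Hence every ball in a block is lighter than every ball in a later block.

**Sets of score zero.** Call $D$ *complete* if, for some $k\ge0$, it consists of all fillers and one twin from each pair in blocks $1,\dots,k$. We claim that the coarse score is zero exactly on complete sets.

Suppose the coarse score is zero. The coefficients of the $\zeta$'s show that $D$ contains no probe. The coefficient of $\epsilon_{jr}$ then shows that, among the twins and the filler indexed by $(j,r)$, the set $D$ contains either nothing or the filler and exactly one twin. Such a couple has coarse weight $\beta_{t_{jr}}+\beta_{t'_{jr}}$.

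The coarse weight of $D$ is thus a sum of $\beta_t$ over $|D|$ distinct positions. Since $\beta$ is strictly increasing, this equals $B(|D|)$ only if the positions are $1,\dots,|D|$. The positions come in mirror-image pairs, so they must fill whole blocks. Hence $D$ is complete. The converse is immediate.

A complete set has score

$$
\sum_j\kappa_j\sum_{r:\ \text{twin }(j,r,1)\in D}z_r.
$$

The only subcollections of the $z_r$ with sum zero are the empty one and the full one. So the sets of score zero are exactly

$$
D_x=\{\text{fillers }(j,r)\text{ and twins }(j,r,x_j):\ j\le k,\ -n\le r\le n\},
$$

for $x\in\{0,1\}^k$ and $0\le k\le n$.

**Returns.** A return from $D_x$, with $x\in\{0,1\}^k$, ends at some $D_{x'}$ where $x'$ extends $x$. Suppose $x'$ has length at least $k+2$. The $2m$ lightest balls of $D_{x'}\setminus D_x$ are those of block $k+1$, and adding them to $D_x$ gives score zero. So the score after the first $2m$ draws of the return is at most zero, a contradiction. Every return therefore ends at $D_{x0}$ or $D_{x1}$. There are none if $k=n$.

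For $k<n$, returns to both sets exist. With $j=k+1$, draw the required twins in increasing order of $r$, and then the fillers in decreasing order. Each intermediate coarse score is a nonempty sum of positive terms $\beta_{t_{jr}}-\ell_j+\epsilon_{jr}$.

No set strictly between $D_x$ and $D_{xy}$ is complete. Its sign is therefore determined by coarse weights, which do not distinguish twins. So the number of returns is the same for all $x\in\{0,1\}^k$ and both values of $y$. Whenever Lemma 2 applies, (3) becomes

$$
Q(D_x)=J(D_x)+\mu_k\big[Q(D_{x0})^++Q(D_{x1})^+\big],\qquad0<\mu_k\le1,\tag{7}
$$

with the bracket omitted for $k=n$. The numbers $\mu_k$ depend only on the template and $\eta$.

**Excursion payoffs are affine in $x$.** Fix $k$. Write $D^k=D_{0\cdots0}$ and $s=N-2mk$. Given $x\in\{0,1\}^k$, interchange the two twins of every pair in each block $j$ with $x_j=1$. This maps $D^k$ to $D_x$.

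It also preserves the sign of the score of every $D\supseteq D^k$. Indeed, it preserves the coarse score. If that is zero, then $D$ is complete, and blocks $1,\dots,k$ contribute zero to its score both before and after the interchange.

We thus have a bijection between excursions from $D^k$ and excursions from $D_x$. Let $d_{jr}$ be the label of twin $(j,r,0)$ minus that of twin $(j,r,1)$. The definition of $\rho$ gives

$$
J(D_x)=J(D^k)+\sum_{j\le k}x_j\sum_r\gamma_{kjr}\,d_{jr},\tag{8}
$$

where $\gamma_{kjr}$ is the sum of $\omega(e)\phi_{s-|e|}$ over excursions $e$ from $D^k$ that avoid twin $(j,r,1)$. These coefficients also depend only on the template and $\eta$.

**The probes distinguish the pairs.** Define $o_k(r)=\mathbf 1[r\ge k]-\mathbf 1[r\le-k]$. We claim that, for $j\le k$,

$$
\gamma_{kjr}=C_{kj}-\frac{\eta^2}{s(s+1)}\big(o_k(r)+O(\eta)\big),\tag{9}
$$

where $C_{kj}$ does not depend on $r$. To prove this, let $i$ be twin $(j,r,1)$. We start from the sum over all excursions from $D^k$ and subtract those containing $i$.

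- The sequence $(i)$ is an excursion for every $r$, because $w_i<\beta_{2mk+1}$.
- The sequence $(i',i)$ is an excursion exactly when $w_{i'}<\beta_{2mk+1}$. Ball $i$ itself satisfies this inequality, so the number of eligible $i'\ne i$ does not depend on $r$.
- The sequence $(i,i')$ leads to a set containing both twins of a pair. That set is not complete, so coarse weights decide its sign. The sequence is an excursion exactly when the coarse weight of $i'$ is below $b_k-\ell_j+\epsilon_{jr}$. Ball $i$ itself always satisfies this inequality.
- Longer excursions contribute $O(\eta^3)$ in total.

In the third case, as $r$ varies, the threshold stays in the interval

$$
b_k-\ell_j+[\epsilon_{j,-n},\epsilon_{j,n}].
$$

The only undrawn balls with coarse weight in this interval are the two probes $(j,k,\cdot)$. Twins have fractional part above $1/2$. Fillers and probes with a different first index have fractional part outside $[\epsilon_{j,-n},\epsilon_{j,n}]$. The fillers of block $j$ have already been drawn. Probes $(j,k',\cdot)$ with $k'\ne k$ have a different integer part.

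The count in the third case is therefore a constant plus

$$
\mathbf 1[r\ge k]+\mathbf 1[r\ge1-k]=1+o_k(r).
$$

Since $\phi_{s-2}=1+O(\eta)$, this proves (9).

**Calibrating the slopes.** Set $\theta_n=\eta^3$ and $\theta_k=\mu_k\theta_{k+1}$, so that $0<\theta_k\le\eta^3$. Start from $a=w$ and $g=g^*$, where $d_{jr}=\kappa_jz_r$. For each block $j$, we adjust the labels of the twins $(j,r,1)$ with $r\in\{0,j,j+1,\dots,n\}$ so that

$$
\sum_rd_{jr}=0,\qquad \sum_r\gamma_{kjr}\,d_{jr}=\theta_k\lambda_{kj}\quad(k=j,\dots,n).\tag{10}
$$

By (9), this system is equivalent to one of the form

$$
\sum_rd_{jr}=0,\qquad\sum_r\big(o_k(r)+O(\eta)\big)d_{jr}=O(\eta)\quad(k=j,\dots,n).
$$

The initial values satisfy it up to $O(\eta)$, because $\sum_rz_r=0$, $z$ is even in $r$, and $o_k$ is odd in $r$.

On the chosen coordinates, the coefficient matrix is a triangular matrix of ones plus $O(\eta)$. The inverse of that triangular matrix has maximum absolute row sum at most two. For small $\eta$, (10) therefore has a unique solution, and the adjustments are $O(\eta)$.

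**Calibrating the intercepts.** Next we adjust $g$ and the label of one filler in each block so that

$$
J(D^k)=\theta_k\lambda_k\qquad(k=0,\dots,n).\tag{11}
$$

These changes do not affect (10). Before they are made, both sides of (11) are $O(\eta)$, since $\sigma(D^k)=0$.

The left side is affine in the $n+1$ unknowns. The coefficient of $g$ is $-1+O(\eta)$, and that of the filler in block $j$ is $\mathbf 1[j>k]+O(\eta)$. Up to the order and sign of its columns, the matrix is again a triangular matrix of ones plus $O(\eta)$. So (11) has a unique solution, with adjustments $O(\eta)$.

**Verification.** The final labels satisfy the hypotheses of Lemma 2. By (8), (10) and (11), we have $J(D_x)=\theta_kL_k(x)$ exactly. Backward induction in (7), compared with (4), gives $Q(D_x)=\theta_kF_k(x)$.

We have $|D_x|=2mk$. The first equation in (10) shows that $a(D_x)$ depends only on $k$. The returns exhibited above provide the required paths.

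It remains to compute the coefficients of (10) and (11). They are determined by the numbers of returns from each $D^k$, the numbers of excursions of each length, and the numbers of those excursions that avoid a given ball. There are polynomially many such counts. Each is a #P function, since a proposed sequence can be checked against the template in polynomial time. Given the counts, both systems have rational coefficients of polynomial bit length and can be solved exactly in polynomial time. ∎
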